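\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\setS}{\mathcal S}
\newcommand{\setA}{\mathcal A}
\newcommand{\setI}{\mathcal I}
\newcommand{\setT}{\mathcal T}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Markov Population Potential Games with Finitely Many Agents:\\
Sharp Horizons for the Mean-Field Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

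\begin{abstract}
A Markov population game replaces $N$ interacting agents by a continuum. When
transitions depend on the flows, this approximation can fail after $O(\log N)$
stages. This study asks how long it lasts in the Markov population potential
game (MPPG) of Liu, Zhang and Yao. We show that their transition condition,
introduced to obtain a potential function, also controls the accumulation of
sampling noise. For a twice continuously differentiable kernel and any policy,
the expected distance between the empirical and mean-field flows after $T$
stages is $O(N^{-1/2}+\sqrt T/N)$. The flows therefore remain accurate for
$T=o(N^2)$, without any mixing or strict contraction assumption. We further
show that every mean-field equilibrium is an $O(\sqrt{T/N})$-Nash equilibrium
of the $N$-agent game in average reward, even if the deviating agent observes
the whole population. The known bound for nonexpansive population dynamics is
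$O(T^2/\sqrt N)$. Two parametric MPPGs, each with two states and two actions,
show that both rates are optimal up to constant factors.
\end{abstract}

\section{Introduction}

Population models of transportation systems treat travelers and vehicles as a
continuum, although a real fleet is finite. In a static model, the resulting
sampling error is of order $N^{-1/2}$, where $N$ is the number of agents. In a
dynamic model with flow-dependent transitions, the error made at one stage
changes the transition probabilities at the next, and errors can compound.
\citet{yardim} construct a game in which the mean-field equilibrium describes
$T$ stages only if $N$ is exponential in $T$. The usual remedy is to assume
that the population dynamics forget their initial condition at a geometric
rate. This excludes networks with several absorbing destinations, and it gives
poor bounds when zones exchange agents slowly.

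The Markov population potential game (MPPG) of \citet{lzy} allows
flow-dependent transitions under a restriction of another kind. A marginal
change in any flow may alter individual transition probabilities, but these
alterations must cancel when averaged over the population. Together with a
symmetry condition on rewards, this \emph{transition condition} yields a
potential function in the tradition of \citet{beckmann}. It is a statement
about the continuum, and its consequences for a finite population have, to our
knowledge, not been studied.

In this paper, we ask for how many stages an MPPG describes $N$ agents. For
twice continuously differentiable kernels, the answer is $N^2$ stages for the
flows and $N$ stages for the incentives. Specifically, under any policy, the
empirical flow $X_t$ and the mean-field flow $x_t$ satisfy
\[
 \E\|X_t-x_t\|_1\le C\Big(\frac1{\sqrt N}+\frac{\sqrt t}{N}\Big).
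\]
Thus, for the first $N$ stages, the error has the same order as for independent
agents. Moreover, no agent can raise its average reward by more than
$C\sqrt{T/N}$ by deviating from a mean-field equilibrium. The constant depends
only on the number of state-action pairs and on regularity bounds for the
model. We prove matching lower bounds for both rates. With only one derivative,
as assumed by \citet{lzy}, we obtain the horizons $N^{3/2}$ and $N^{1/2}$,
which we do not claim to be optimal.

The reason for these long horizons is that, under the transition condition, the
kernel of an individual agent equals the Jacobian of the population dynamics.
The same random moves that create sampling noise then also damp it, however
slow they are. Noise still produces a systematic drift through the curvature of
the dynamics. We show that this drift is damped as well, up to a remainder of
fourth order in the size of the noise.

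Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:prelim}
sets up the finite and the continuum game. Section~\ref{sec:main} states the
upper bounds and the two estimates behind them. Section~\ref{sec:connect}
compares them with existing results. Section~\ref{sec:lower} gives the lower
bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the
appendices.

\section{Related work}\label{sec:review}

\subsection{Finite-agent approximation of population games}

The convergence of atomic congestion games to their nonatomic limits is studied
by \citet{cominetti}. In Markovian models, \citet{leboudec} prove convergence
of the empirical distribution at each fixed time, and \citet{saldi} show that
discounted mean-field equilibria are approximate Nash equilibria.

The closest work is that of \citet{yardim}, who make the horizon explicit for
Lipschitz kernels that depend on the state distribution. Their Theorem~3.2
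bounds the total gain from a deviation by $O(T^3/\sqrt N)$ when the population
dynamics are nonexpansive in $\ell_1$. Their Theorem~3.3 is the exponential
lower bound mentioned above. The upper bound adds up the errors of the
individual stages, as does the analysis of general nonlinear Markov chains by
\citet{vuckovic}.

\subsection{Mean-field approximation over long horizons}

Bounds that are uniform in time are available under exponential stability
\citep{delarue,cohen} or strict contraction \citep{yang}. For the synchronous
model used here, \citet{gast} compute the $1/N$ corrections to the mean and the
covariance at a fixed time, and in steady state near an exponentially stable
attractor.

Without such stability, results are tied to particular models. Plane rotators
diffuse along a circle of stationary states on the time scale $N$
\citep{bertini}. Horizons beyond $\log N$ have been obtained for
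certain neural network dynamics \citep{glasgow}. A relaxation time of order
$N^2$, caused by a cancellation at order $1/N$, appears in the kinetic theory
of one-dimensional long-range systems \citep{fouvry}, where the model and the
mechanism differ from ours.

\subsection{Analytical tools}

Several of our tools are classical. Maps that preserve order and mass are
nonexpansive in $\ell_1$ \citep{crandall}. Divergences such as the squared
Hellinger distance are mixtures of the functions
$\sum_i(y_i-\lambda x_i)_+$ \citep[see][]{sason}. The square root of a
nonnegative function on $\mathbb R$ with bounded second derivative is Lipschitz
\citep{glaeser}. Summing one-step variances along a trajectory is a standard
device in reinforcement learning \citep{azar}, and our last step for incentives
is a version of Hellinger subadditivity \citep{jayram}. The new ingredients are
Propositions~\ref{prop:fluct} and~\ref{prop:noisy} below.

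\section{Preliminaries}\label{sec:prelim}

Let $\setS$ and $\setA$ be finite sets of states and actions, and let
$\setT=\{0,\dots,T-1\}$. Write $\setI=\setS\times\setA$ and $d=|\setI|$. A
\emph{flow} is an element of the probability simplex $\Delta$ over $\setI$. At
the pair $i=(s,a)$ and the flow $x$, an agent has expected reward $R(i,x)$ and
transition kernel $P(\cdot\mid i,x)$. The initial state distribution is $\mu_0$
and the discount factor is $\gamma\in(0,1]$. A \emph{policy} $\pi$ specifies
the probability $\pi_t(s,a)$ of action $a$ in state $s$ at stage $t$.

We write $z_\pm=\max\{\pm z,0\}$. The Hellinger distance between nonnegative
vectors is
\[
 h(x,y)=\Big(\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\Big)^{1/2}.
\]
It satisfies $h(x,y)^2\le\|x-y\|_1$, and $\|x-y\|_1\le2h(x,y)$ when
$x,y\in\Delta$.

\subsection{Markov game with \texorpdfstring{$N$}{N} agents}

The initial states of $N\ge2$ agents are independent with law $\mu_0$. Let
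$i_{n,t}$ be the state-action pair of agent $n$ at stage $t$. The
\emph{empirical flow} is $X_t(i)=N^{-1}\sum_n\one\{i_{n,t}=i\}$. Given the
history, the next states are independent, with laws
$P(\cdot\mid i_{n,t},X_t)$. The average reward of agent $n$ is
\[
 \frac1T\,\E\sum_{t\in\setT}\gamma^tR(i_{n,t},X_t).
\]

\begin{definition}
A policy $\pi$ is an $\varepsilon$-Nash equilibrium if, when all agents follow
it with independent randomization, no agent can raise its average reward by
more than $\varepsilon$ through a unilateral deviation. A deviation may be
randomized and may depend on the current states and on all past states and
actions of all agents.
\end{definition}

\subsection{Markov population potential game}

A policy induces the \emph{mean-field flow}
\[
 x_0(s,a)=\mu_0(s)\pi_0(s,a),\qquad
 x_{t+1}(s',a')=\pi_{t+1}(s',a')\sum_{i\in\setI}x_t(i)P(s'\mid i,x_t).
\]

\begin{definition}
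A policy is a mean-field equilibrium if it is optimal in the Markov decision
process with rewards $R(\cdot,x_t)$ and kernels $P(\cdot\mid\cdot,x_t)$, where
$x$ is the flow that the policy itself induces.
\end{definition}

Fix a constant $L\ge1$.

\begin{assumption}\label{ass:reg}
The functions $R$ and $P$ are continuously differentiable in $x$ on a
neighborhood of $\Delta$. On $\Delta$, the reward and all first partial
derivatives of $R$ and $P$ are bounded by $L$ in absolute value.
\end{assumption}

\begin{assumption}[Transition condition]\label{ass:trans}
For all $x\in\Delta$, $i\in\setI$ and $s'\in\setS$,
\[
 \sum_{k\in\setI}x_k\,\frac{\partial P(s'\mid k,x)}{\partial x_i}=0.
\]
\end{assumption}

These are Assumptions~1 and~3 of \citet{lzy}, imposed at every flow. If the
Jacobian of $R$ is also symmetric, their Theorem~2 shows that the game has a
potential, namely the discounted sum of the stage potentials. We use the term
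MPPG for games that meet these three conditions. Our upper bounds do not need
the symmetry. Their sharp form uses one more derivative.

\begin{assumption}\label{ass:smooth}
The kernel $P$ is twice continuously differentiable on a neighborhood of
$\Delta$, and its second partial derivatives are bounded by $L$ on $\Delta$.
\end{assumption}

Throughout, $C$ denotes a positive constant that depends only on $d$ and $L$
and may change from line to line.

\section{Finite-population approximation}\label{sec:main}

\subsection{Structure of the population dynamics}

Suppose Assumptions~\ref{ass:reg} and~\ref{ass:trans} hold. Outside $\Delta$,
redefine the kernel by $P(\cdot\mid i,y)=P(\cdot\mid i,y/\|y\|_1)$ for nonzero
$y\ge0$. By the chain rule, the identity in Assumption~\ref{ass:trans} then
holds at every such $y$. For a fixed policy and $j=(s',a')$, define
\[
 p^t_{ij}(y)=P(s'\mid i,y)\,\pi_{t+1}(s',a'),\qquad
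 F^t_j(y)=\sum_i y_i\,p^t_{ij}(y),\qquad F^t(0)=0.
\]
Then $x_{t+1}=F^t(x_t)$. Agents who follow $\pi$ move independently between
state-action pairs according to the stochastic matrix $p^t(X_t)$. We drop the
index $t$ when a single stage is considered, and write $p_i$ for row $i$.

\begin{lemma}\label{lem:structure}
The map $F$ satisfies
\begin{equation}\label{eq:jac}
 \frac{\partial F_j(y)}{\partial y_i}=p_{ij}(y).
\end{equation}
It is homogeneous of degree one and preserves order and total mass. Moreover,
$h(F(x),F(y))\le h(x,y)$ for $x,y\in\Delta$.
\end{lemma}

To treat both levels of smoothness at once, set
\begin{equation}\label{eq:K}
 K^2=\begin{cases}64\,dL&\text{if Assumption~\ref{ass:smooth} holds},\\
 64\,dL\sqrt N&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:hell}
For all $i\in\setI$, $x\in\Delta$ and nonzero $y\ge0$,
\[
 h\big(p_i(x),p_i(y)\big)\le K\max\{h(x,y),N^{-1/2}\}.
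\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Approximation of the flows}

The first estimate shows that fluctuations keep the size $N^{-1/2}$ for
$N/K^2$ stages. It allows a small additional flow $\xi_t$, which will later
represent a deviating agent.

\begin{proposition}\label{prop:fluct}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:trans} hold. Consider $N$ agents
whose state-action pairs are adapted to a filtration $(\calF_t)$, with
empirical flow $X_t$. Suppose that, given $\calF_t$, they move independently
according to $p^t(X_t+\xi_t)$, where $\xi_t\ge0$ is $\calF_t$-measurable and
$\|\xi_t\|_1\le1/N$. Let $\bar x_0=X_0$ and $\bar x_{t+1}=F^t(\bar x_t)$. Then
\[
 \E\big[h(X_t,\bar x_t)^6\mid\calF_0\big]\le CN^{-3}
 \qquad\text{for all }t\le N/K^2.
\]
\end{proposition}

\begin{proof}
We build an exponential supermartingale from the hitting probabilities of a
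single agent along $\bar x$. Eq.~\eqref{eq:jac} removes the first-order error,
and the second-order error is absorbed by one-step variances whose sum
telescopes. See Appendix~\ref{app:fluct}.
\end{proof}

Applying this estimate on successive blocks with the triangle inequality would
reach only $N^{3/2}$ stages, even under Assumption~\ref{ass:smooth}. To go
further, we control the drift separately, through the divergence
\[
 D(y,x)=\int_1^2\sum_i(y_i-\lambda x_i)_+\,d\lambda,\qquad x,y\in\Delta.
\]
The integrand is nonnegative and at least $\frac12\|y-x\|_1-(\lambda-1)$. Hence
\begin{equation}\label{eq:pinsker}
 \|y-x\|_1^2\le8D(y,x).
\end{equation}

\begin{proposition}\label{prop:noisy}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:trans} hold. Let $X$ be a random
flow with mean $m$, and let $\sigma\ge N^{-1/2}$ satisfy
$\E h(X,m)^6\le\sigma^6$. Then, for every $x\in\Delta$,
\begin{align}
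 \E D(X,x)&\le D(m,x)+18d\,\E h(X,m)^2,\label{eq:restart}\\
 D\big(\E F(X),F(x)\big)&\le D(m,x)+CK^2\sigma^4.\label{eq:noisy}
\end{align}
\end{proposition}

\begin{proof}
We write $F(X)-\lambda F(x)$ as a sum of fluxes between state-action pairs. The
divergence can increase only through expected fluxes of the wrong sign, and
their integral over $\lambda$ is of fourth order. See Appendix~\ref{app:noisy}.
\end{proof}

Note that $\E F(X)-F(m)$ can be of order $\sigma^2$, whereas the loss in
Eq.~\eqref{eq:noisy} is of order $\sigma^4$, however far $m$ is from $x$. With
$\sigma$ of order $N^{-1/2}$, this is the source of the horizon $N^2$.

\begin{theorem}\label{thm:flow}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:trans} hold, and all agents
follow a common policy $\pi$, which may be arbitrary. Then, for all
$t\in\setT$,
\[
 \E\|X_t-x_t\|_1\le C\Big(\frac1{\sqrt N}+\frac{\sqrt t}{N^{3/4}}\Big).
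\]
If Assumption~\ref{ass:smooth} also holds, then
\[
 \E\|X_t-x_t\|_1\le C\Big(\frac1{\sqrt N}+\frac{\sqrt t}{N}\Big).
\]
\end{theorem}

\begin{proof}
The two propositions imply that $\E D(X_t,x_t)$ grows by at most $C/N$ in each
block of $N/K^2$ stages. See Appendix~\ref{app:flow}.
\end{proof}

\begin{remark}
The bounds carry over to Lipschitz functions of the flow, such as the
population's mean reward and the stage potential. They require no lower bound
on the flows, the action probabilities or the transition probabilities.
\end{remark}

\subsection{\texorpdfstring{$\varepsilon$}{Epsilon}-Nash equilibrium}

We next turn from flows to incentives.

\begin{theorem}\label{thm:nash}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:trans} hold. Every mean-field
equilibrium is an $\varepsilon$-Nash equilibrium of the $N$-agent game with
$\varepsilon=CT/\sqrt N$. If Assumption~\ref{ass:smooth} also holds, this is
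true with $\varepsilon=C\sqrt{T/N}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:fluct} keeps the other agents near the mean-field flow
under any deviation. We then compare the deviator's trajectory with one in the
mean-field decision process. See Appendix~\ref{app:nash}.
\end{proof}

\subsection{Networks of local junctions}

In a network, transition probabilities usually depend on nearby flows only. We
call a kernel \emph{local} if $\setI$ is partitioned into junctions $G$ and
\[
 P(\cdot\mid i,x)=P^G\big(\cdot\mid i,\ x_G/\|x_G\|_1\big),\qquad i\in G,
\]
where $x_G$ is the restriction of $x$ to $G$. At $x_G=0$ we use any fixed value
of $P^G$. A nonconstant kernel of this form is discontinuous where the junction
is empty, so Assumption~\ref{ass:reg} may fail. The results survive if such
junctions remain in use; see Appendix~\ref{app:local} for the proof.

\begin{corollary}\label{cor:local}
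Let the kernel be local. Impose the conditions on the kernel in
Theorems~\ref{thm:flow} and~\ref{thm:nash} on each $P^G$, on the simplex over
$G$, in place of $P$. Suppose that each junction with nonconstant $P^G$ carries
mean-field flow at least $\varrho>0$ at every stage. Then both theorems hold,
with $C$ depending also on $\varrho$.
\end{corollary}

\section{Connection to other mean-field approximations}\label{sec:connect}

Lemma~\ref{lem:structure} implies that $F$ is nonexpansive in $\ell_1$. Adding
up the stage errors as in \citet{yardim} then gives a flow error
$O(T/\sqrt N)$ and an average gain $O(T^2/\sqrt N)$. Table~\ref{tab:compare}
compares the resulting population sizes with ours.

\begin{table}[ht]
\centering
\caption{Population size that makes the approximation accurate over $T$
stages. The last row is also necessary, by Theorem~\ref{thm:lower}.}
\label{tab:compare}
\begin{tabular}{lcc}
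\toprule
Dynamics&Flows&Incentives\\
\midrule
Lipschitz \citep{yardim}&exponential in $T$&exponential in $T$\\
Nonexpansive \citep{yardim}&$N\gg T^2$&$N\gg T^4$\\
Assumptions~\ref{ass:reg}--\ref{ass:trans}&$N\gg T^{2/3}$&$N\gg T^2$\\
Assumptions~\ref{ass:reg}--\ref{ass:smooth}&$N\gg T^{1/2}$&$N\gg T$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:flow} cannot be deduced from the map $F$ on $\Delta$ alone.
Take two states, one action, a uniform initial distribution and
$P(s'\mid s,x)=x(s')$. The map $F$ is the identity, exactly as if no agent ever
moved, but the transition condition fails. The finite system is the
Wright--Fisher model, for which
$\E[X_t(1)X_t(2)]=\frac14(1-1/N)^{t+1}$. Its error is of order one after $N$
stages.

The role of the transition condition is also visible in the expansion of
\citet{gast}. At a fixed stage, the limit $W_t$ of $N\operatorname{Cov}(X_t)$
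obeys
\[
 W_{t+1}=A_tW_tA_t^\top+\operatorname{diag}(x_{t+1})
 -p^t(x_t)^\top\operatorname{diag}(x_t)\,p^t(x_t),
\]
where $A_t$ is the Jacobian of $F^t$ at $x_t$. By Eq.~\eqref{eq:jac},
$A_t=p^t(x_t)^\top$, so $W_t=\operatorname{diag}(x_t)-x_tx_t^\top$. This is the
covariance for independent agents. The expansion does not cover horizons that
grow with $N$, where the nonlinear terms treated in
Propositions~\ref{prop:fluct} and~\ref{prop:noisy} matter.

\section{Tightness of the bounds}\label{sec:lower}

\subsection{Two parametric Markov population games}

Let $\setS=\{1,2\}$, $\setA=\{0,1\}$, $\gamma=1$ and $\kappa=10^{-4}$. For a
flow $x$, write
\[
 \mu=x(1,0)+x(1,1),\qquad z=2\mu-1,\qquad u=x(1,1),\qquad w=x(2,1).
\]
We specify a kernel through the net flow $g(x)$ from state 1 to state 2. Extend
$g$ from $\Delta$ by homogeneity of degree one, and let the probabilities of
switching state be
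\[
 f_{1a}=\frac{\partial g}{\partial x(1,a)},\qquad
 f_{2a}=-\frac{\partial g}{\partial x(2,a)}.
\]
By Euler's identity, the net flow under this kernel is indeed $g$. The kernel
is the Jacobian of the next state distribution, so
Assumption~\ref{ass:trans} holds.

\paragraph{Game I.}
Let $B(\mu)=(4\mu-1)_+^4$ and $g=\kappa[u^2\mu-w+B(\mu)]$. Then
\begin{align*}
 f_{10}&=\kappa[u^2(1-2\mu)+B+(1-\mu)B'],&f_{11}&=f_{10}+2\kappa u\mu,\\
 f_{20}&=\kappa[2u^2\mu+\mu B'-B],&f_{21}&=f_{20}+\kappa.
\end{align*}
These are nonnegative, because $B\ge1$ for $\mu\ge1/2$ and $\mu B'\ge B$ by
convexity. They are at most one, because $B\le81$ and $B'\le432$.

Set $\mu_0(1)=1/8$ and $\alpha=1/(2\sqrt{T-1})$. Consider the policy that
chooses action 1 with probability $\alpha$ in state 1 and $\alpha^2/448$ in
state 2. It gives $u^2\mu=w=\alpha^2/512$, and hence a constant flow $x^*$.
With the congestion rewards $R(i,x)=x_i^*-x_i$, all rewards vanish at $x^*$, so
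this policy is an equilibrium. It maximizes the potential
$-\frac12\sum_t\|x_t-x^*\|_2^2$.

\paragraph{Game II.}
Let $\alpha=T^{-1/2}$ and $g=\kappa[z^3+\alpha^2z+\alpha uz]$. Then
\begin{align*}
 f_{10}&=\kappa[3z^2-2z^3+\alpha^2+\alpha u(1-z)],&
 f_{11}&=f_{10}+\kappa\alpha z,\\
 f_{20}&=\kappa[3z^2+2z^3+\alpha^2+\alpha u(1+z)],&f_{21}&=f_{20}.
\end{align*}
These lie in $[0,1]$, since $3z^2\pm2z^3\ge z^2$ and
$z^2+\alpha z+\alpha^2\ge0$. Let $\mu_0$ be uniform, and let the reward be one
in state 2 and zero in state 1. Every policy keeps $z=0$, where the two actions
have the same effect. Hence always choosing action 0 is an equilibrium, and it
maximizes the potential.

\subsection{Lower bounds}

Both games are MPPGs and satisfy Assumptions~\ref{ass:reg}--\ref{ass:smooth}
with a constant $L$ that does not depend on $T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold at the above
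equilibria, for every $T\ge2$.
\begin{enumerate}
\item[(i)] In Game I, for every $N$,
\[
 \max_{t\in\setT}\E\|X_t-x_t\|_1\ge
 c\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt T}{N}\Big\}.
\]
\item[(ii)] In Game II, for every $N\ge T/c$, an agent can raise its average
reward by at least $c\sqrt{T/N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Game I, sampling noise raises the mean of $u^2$ and slowly drains state 1.
In Game II, an agent profits by choosing action 1 whenever it observes $z>0$.
See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

This study determines how long an MPPG with a twice continuously differentiable
kernel describes a finite population. In the worst case, the flows remain
accurate exactly when $T=o(N^2)$. The equilibrium remains approximately Nash
when $T=o(N)$, and it can fail to be so when $T$ is proportional to $N$. The
transition condition thus has a probabilistic meaning in addition to its role
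in constructing a potential.

Several questions remain. We have not shown that the bounds under
Assumptions~\ref{ass:reg} and~\ref{ass:trans} alone are tight, and we have not
optimized the dependence on the number of state-action pairs. The deviation in
Theorem~\ref{thm:lower}(ii) observes the current state distribution, and less
informed agents may gain less. Finally, our agents move independently given the
flow. Matching systems with hard capacity constraints would require a separate
analysis.

\begin{thebibliography}{99}\small
\bibitem[Azar et al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample
complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91, 2013.
\bibitem[Beckmann et al.(1956)]{beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics
of Transportation}. Yale University Press, 1956.
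\bibitem[Bertini et al.(2014)]{bertini}
L.~Bertini, G.~Giacomin, and C.~Poquet. Synchronization and random long time
dynamics for mean-field plane rotators. \emph{Probability Theory and Related
Fields}, 160, 2014.
\bibitem[Cohen and Huffman(2025)]{cohen}
A.~Cohen and E.~Huffman. Uniform-in-time convergence rates to a nonlinear
Markov chain for mean-field interacting jump processes. arXiv:2502.20262, 2025.
\bibitem[Cominetti et al.(2023)]{cominetti}
R.~Cominetti, M.~Scarsini, M.~Schr\"oder, and N.~Stier-Moses. Approximation and
convergence of large atomic congestion games. \emph{Mathematics of Operations
Research}, 48, 2023.
\bibitem[Crandall and Tartar(1980)]{crandall}
M.~G. Crandall and L.~Tartar. Some relations between nonexpansive and order
preserving mappings. \emph{Proceedings of the American Mathematical Society},
78, 1980.
\bibitem[Delarue and Tse(2021)]{delarue}
F.~Delarue and A.~Tse. Uniform in time weak propagation of chaos on the torus.
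arXiv:2104.14973, 2021.
\bibitem[Fouvry et al.(2020)]{fouvry}
J.-B. Fouvry, P.-H. Chavanis, and C.~Pichon. Kinetic theory of one-dimensional
homogeneous long-range interacting systems with an arbitrary potential of
interaction. \emph{Physical Review E}, 102, 2020.
\bibitem[Gast et al.(2018)]{gast}
N.~Gast, D.~Latella, and M.~Massink. A refined mean field approximation of
synchronous discrete-time population models. \emph{Performance Evaluation},
126, 2018. arXiv:1807.08585.
\bibitem[Glaeser(1963)]{glaeser}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de
l'Institut Fourier}, 13, 1963.
\bibitem[Glasgow et al.(2025)]{glasgow}
M.~Glasgow, D.~Wu, and J.~Bruna. Propagation of chaos in one-hidden-layer
neural networks beyond logarithmic time. arXiv:2504.13110, 2025.
\bibitem[Jayram(2009)]{jayram}
T.~S. Jayram. Hellinger strikes back: A note on the multi-party information
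complexity of AND. In \emph{APPROX--RANDOM}, 2009.
\bibitem[Le Boudec et al.(2007)]{leboudec}
J.-Y. Le Boudec, D.~McDonald, and J.~Mundinger. A generic mean field
convergence result for systems of interacting objects. In \emph{QEST}, 2007.
\bibitem[Liu et al.(2026)]{lzy}
X.~Liu, K.~Zhang, and R.~Yao. Markov population potential game: An alternative
framework for Markovian traffic assignment. arXiv:2611.15482, 2026.
\bibitem[Saldi et al.(2018)]{saldi}
N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky. Markov--Nash equilibria in mean-field
games with discounted cost. \emph{SIAM Journal on Control and Optimization},
56, 2018.
\bibitem[Sason and Verd\'u(2016)]{sason}
I.~Sason and S.~Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions
on Information Theory}, 62, 2016.
\bibitem[Vuckovic(2026)]{vuckovic}
J.~Vuckovic. Propagation of chaos for nonlinear Markov chains.
arXiv:2602.07537, 2026.
\bibitem[Yang(2026)]{yang}
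S.~Yang. Mean-field reinforcement learning without synchrony.
arXiv:2602.18026, 2026.
\bibitem[Yardim et al.(2024)]{yardim}
B.~Yardim, A.~Goldman, and N.~He. When is mean-field reinforcement learning
tractable and relevant? In \emph{AAMAS}, 2024. arXiv:2402.05757.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemmas~\ref{lem:structure} and~\ref{lem:hell}}
\label{app:lemmas}

\paragraph{Lemma~\ref{lem:structure}.}
The product rule gives
$\partial_iF_j=p_{ij}+\sum_ky_k\,\partial_ip_{kj}$, and the sum vanishes by
Assumption~\ref{ass:trans}. This proves Eq.~\eqref{eq:jac}, and $F$ preserves
order because $p\ge0$. Homogeneity and mass preservation follow from the
definition. With $\wedge$ denoting the coordinatewise minimum, we obtain
\[
 \|F(x)\wedge\lambda F(y)\|_1\ge\|F(x\wedge\lambda y)\|_1
 =\|x\wedge\lambda y\|_1,\qquad\lambda>0.
\]
The last claim now follows from $h(x,y)^2=2-2\sum_i\sqrt{x_iy_i}$ and
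\[
 \sum_i\sqrt{x_iy_i}
 =\frac14\int_0^\infty\|x\wedge\lambda y\|_1\,\lambda^{-3/2}\,d\lambda.
\]

\paragraph{Lemma~\ref{lem:hell}.}
Put $y'=y/\|y\|_1$. The vector $\sqrt{y'}$ is the point of the unit sphere
nearest to $\sqrt y$, so $h(x,y')\le2h(x,y)$. Since the same policy multiplies
both kernels,
\[
 h\big(p_i(x),p_i(y)\big)=h\big(P(\cdot\mid i,x),P(\cdot\mid i,y')\big).
\]
Under Assumption~\ref{ass:reg}, the square of this distance is at most
\[
 dL\|x-y'\|_1\le4dL\,h(x,y)\le4dL\sqrt N\max\{h(x,y),N^{-1/2}\}^2.
\]

Now suppose Assumption~\ref{ass:smooth} holds. Let $\omega(\tau)$,
$\tau\in\mathbb R$, be a unit-speed great circle through $\sqrt x$ and
$\sqrt{y'}$. Its coordinatewise square $\omega^2$ stays in $\Delta$, and the
first and second derivatives of $\omega^2$ have $\ell_1$ norms at most 2 and 4.
Thus $f(\tau)=P(s'\mid i,\omega(\tau)^2)$ is nonnegative on $\mathbb R$ and has
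$|f''|\le8L$. For every $\tau$, the quadratic
$r\mapsto f(\tau)+f'(\tau)r+4Lr^2$ is therefore nonnegative, which gives
$(f')^2\le16Lf$. Hence $\sqrt f$ is $2\sqrt L$-Lipschitz. The shorter arc from
$\sqrt x$ to $\sqrt{y'}$ has length at most $2h(x,y')\le4h(x,y)$. Summing
squares over $s'$ gives the bound $8\sqrt{dL}\,h(x,y)$.

\section{Proof of Proposition~\ref{prop:fluct}}\label{app:fluct}

We condition on $\calF_0$ throughout. Set
\[
 \eta_t=h(X_t,\bar x_t)+N^{-1/2},\qquad\hat X_t=X_t+\xi_t.
\]
Since $h(\hat X_t,X_t)^2\le\|\xi_t\|_1\le1/N$, we have
$h(\hat X_t,\bar x_t)\le\eta_t$.

\paragraph{Step 1: the one-step drift.}
Fix a stage and drop its index. Let $v'\in[0,1]^{\setI}$, and define
\[
 v=p(\bar x)v',\qquad\beta=\ip{\bar x}{v},\qquad\delta_{ij}=v'_j-v_i,
\]
\[
 b_i(y)=\sum_jp_{ij}(y)\delta_{ij},\qquad
 q_i(y)=\sum_jp_{ij}(y)\delta_{ij}^2,\qquad
 \calE=\sum_i\bar x_iq_i(\bar x).
\]
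Note that $b(\bar x)=0$. We claim that
\begin{equation}\label{eq:drift}
 \Big|\sum_iX_ib_i(\hat X)\Big|\le CK\eta^2\sqrt\Sigma,
 \qquad\text{where}\quad
 \Sigma=\sum_iX_iq_i(\hat X)+\calE+K^2\eta^2(\beta+\eta^2).
\end{equation}

With squares taken coordinatewise, introduce
\[
 \psi(y)=\ip{F(y)}{v'}-\ip yv,\qquad
 \chi(y)=\ip{F(y)}{(v')^2}-\ip y{v^2}.
\]
Eq.~\eqref{eq:jac} gives $\partial_i\psi=b_i$ and
$\partial_i\chi=q_i+2v_ib_i$. Also, $\psi(y)=\sum_iy_ib_i(y)$ and
$\chi(y)=\sum_iy_i\partial_i\chi(y)$. In particular, $\psi(\bar x)=0$ and
$\chi(\bar x)=\calE$.

Suppose $h(y,\bar x)\le\eta$. This holds for $y=\hat X$ and for every $y$ on
the segment $[\bar x,X]$. By Lemma~\ref{lem:hell} and $|\delta_{ij}|\le1$, the
triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bq}
 \big|\sqrt{q_i(y)}-\sqrt{q_i(\bar x)}\big|\le K\eta,\qquad
 |b_i(y)|\le K\eta\big(\sqrt{q_i(y)}+\sqrt{q_i(\bar x)}\big).
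\end{equation}
Hence
$2v_i|b_i(y)|\le4v_iK\eta\sqrt{q_i(y)}+2v_iK^2\eta^2$, and therefore
\begin{equation}\label{eq:chi}
 |\partial_i\chi(y)-q_i(y)|\le\tfrac12q_i(y)+10K^2\eta^2v_i.
\end{equation}
Write $n_i=X_i+\bar x_i$. Since
$X_i\le2\bar x_i+2(\sqrt{X_i}-\sqrt{\bar x_i})^2$, we have
\begin{equation}\label{eq:mass}
 \ip nv\le3\beta+2\eta^2.
\end{equation}

Let $Q=\sup_{y\in[\bar x,X]}\sum_in_iq_i(y)$. We first show $Q\le C\Sigma$.
Call $i$ \emph{light} if $|X_i-\bar x_i|>n_i/18$, and \emph{heavy} otherwise.
Because $|X_i-\bar x_i|\le\eta\sqrt{2n_i}$, a light coordinate has
$n_i\le648\eta^2$. By the first inequality in Eq.~\eqref{eq:bq}, for $y$ on the
segment,
\begin{equation}\label{eq:light}
 \sum_{i\text{ light}}n_iq_i(y)\le\sum_{i\text{ light}}
 \big(2X_iq_i(\hat X)+2\bar x_iq_i(\bar x)+8K^2\eta^2n_i\big)\le C\Sigma.
\end{equation}
A heavy coordinate has $y_i\ge n_i/3$ on the segment. By
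Eqs.~\eqref{eq:chi} and~\eqref{eq:mass},
\[
 \sum_{i\text{ heavy}}n_iq_i(y)\le3\sum_iy_iq_i(y)\le6\chi(y)+C\Sigma.
\]
Integrating $\nabla\chi$ from $\bar x$ to $y$ and using
Eqs.~\eqref{eq:chi}--\eqref{eq:light} gives
\[
 \chi(y)\le\calE+\sup_{y'\in[\bar x,X]}\sum_i|X_i-\bar x_i|
 \big(\tfrac32q_i(y')+10K^2\eta^2v_i\big)\le\frac Q{12}+C\Sigma.
\]
Together these yield $Q\le Q/2+C\Sigma$, so $Q\le C\Sigma$.

Next integrate $\nabla\psi=b$ along the segment. We use
$|X_i-\bar x_i|\le|\sqrt{X_i}-\sqrt{\bar x_i}|\sqrt{2n_i}$, the second
inequality in Eq.~\eqref{eq:bq}, and Cauchy--Schwarz to obtain
\[
 |\psi(X)|\le2\sqrt2\,K\eta^2\sqrt Q\le CK\eta^2\sqrt\Sigma.
\]
Finally, $\sum_iX_ib_i(\hat X)=\psi(\hat X)-\ip\xi{b(\hat X)}$, so
\begin{equation}\label{eq:xi}
 \sum_iX_ib_i(\hat X)-\psi(X)
 =\int_0^1\ip\xi{b(X+\tau\xi)-b(X+\xi)}\,d\tau.
\end{equation}
After normalization, both arguments of $b$ lie within $\ell_1$ distance $2/N$
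of $X$. By Assumption~\ref{ass:reg}, the right side is at most
$4dL/N^2\le K^2\eta^4\le K\eta^2\sqrt\Sigma$ in absolute value. This proves
Eq.~\eqref{eq:drift}.

\paragraph{Step 2: an exponential supermartingale.}
For $|\zeta|\le1/32$, let $\theta(v)=\zeta v-16\zeta^2v^2$, applied
coordinatewise. On $[0,1]$ we have $|\theta'|\le2|\zeta|$. Using
$e^r\le1+r+r^2$ for $|r|\le1$, and then Eq.~\eqref{eq:chi}, we get
\begin{align*}
 \log\sum_jp_{ij}(\hat X)e^{\theta(v'_j)-\theta(v_i)}
 &\le\zeta b_i(\hat X)-16\zeta^2\partial_i\chi(\hat X)+4\zeta^2q_i(\hat X)\\
 &\le\zeta b_i(\hat X)-4\zeta^2q_i(\hat X)+160\zeta^2K^2\eta^2v_i.
\end{align*}
Sum over the agents, who move independently. Apply Eqs.~\eqref{eq:drift}
and~\eqref{eq:mass}, together with
$C|\zeta|K\eta^2\sqrt\Sigma\le\zeta^2\Sigma+C^2K^2\eta^4$. The term
$\zeta^2\sum_iX_iq_i(\hat X)$ in $\zeta^2\Sigma$ is absorbed by the negative
term above. With $X'$ denoting the next empirical flow, this gives
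\begin{equation}\label{eq:mgf}
 \frac1N\log\E\Big[e^{N(\ip{X'}{\theta(v')}-\ip X{\theta(v)})}\Bigm|\calF\Big]
 \le\zeta^2\calE+CK^2(\zeta^2\beta\eta^2+\eta^4).
\end{equation}

Fix a stage $t$ and a pair $j$. Let $v_t$ be the indicator vector of $j$, and
let $v_l=p^l(\bar x_l)v_{l+1}$ for $l<t$. Then
$\beta=\ip{\bar x_l}{v_l}=\bar x_t(j)$ does not depend on $l$. The variances
telescope:
\[
 \sum_{l<t}\calE_l=\ip{\bar x_t}{v_t^2}-\ip{\bar x_0}{v_0^2}\le\beta.
\]
Define $U_t=K^2\sum_{l<t}\eta_l^4$. Take $r\ge\rho\ge N^{-1/2}$ with
$K^2t\rho^2\le1$. On the event $\{U_t\le\rho^2\}$, we have
$K^2\sum_{l<t}\eta_l^2\le(K^2tU_t)^{1/2}\le1$. Furthermore,
\[
 \ip{X_t}{\theta(v_t)}=\theta(1)X_t(j),\qquad
 \ip{X_0}{\theta(v_0)}\le\zeta\beta=\theta(1)\beta+16\zeta^2\beta.
\]
Markov's inequality for the nonnegative supermartingale given by
Eq.~\eqref{eq:mgf} now yields
\[
 \Prob\Big(\theta(1)\big(X_t(j)-\beta\big)>C(\zeta^2\beta+r^2),\
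 U_t\le\rho^2\Big)\le e^{-Nr^2}.
\]
The number $\theta(1)$ has the sign of $\zeta$, and
$|\theta(1)|\ge|\zeta|/2$. Choose both values
$\zeta=\pm\min\{1/32,r/\sqrt\beta\}$, reading $r/0$ as infinity. On
$\{U_t\le\rho^2\}$ and outside the two exceptional events,
$|X_t(j)-\beta|\le C(r\sqrt\beta+r^2)$. Considering the cases $\sqrt\beta\ge r$
and $\sqrt\beta<r$ separately, this implies
$|\sqrt{X_t(j)}-\sqrt\beta|\le Cr$. A union bound over $j$ gives a constant
$C_1\ge1$ such that
\begin{equation}\label{eq:tail}
 \Prob\big(\eta_t>C_1r,\ U_t\le\rho^2\big)\le2d\,e^{-Nr^2}.
\end{equation}

\paragraph{Step 3: removing the restriction on $U_t$.}
Suppose $K^2t\rho^2\le c_0:=1/(2C_1^4)$. If $U_t>\rho^2$, then summing up to
the first crossing of the level $\rho^2$ shows that
\[
 K^2\sum_{l<t}\eta_l^4\,\one\{U_l\le\rho^2\}>\rho^2.
\]
The terms with $\eta_l\le C_1\rho$ contribute at most $\rho^2/2$. For the other
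terms, integrate Eq.~\eqref{eq:tail} over $r\ge\rho$ and use $N\rho^2\ge1$:
\[
 \E\big[\eta_l^4\,\one\{\eta_l>C_1\rho,\ U_l\le\rho^2\}\big]
 \le2dC_1^4\Big(\rho^4+\frac{2\rho^2}N+\frac2{N^2}\Big)e^{-N\rho^2}
 \le10dC_1^4\rho^4e^{-N\rho^2}.
\]
By Markov's inequality, $\Prob(U_t>\rho^2)\le10d\,e^{-N\rho^2}$. Combine this
with Eq.~\eqref{eq:tail} at $r=\rho=\sqrt{k/N}$. For every real $k\ge1$,
\begin{equation}\label{eq:block}
 \Prob\Big(h(X_t,\bar x_t)>C_1\sqrt{k/N}\Big)\le12d\,e^{-k}
 \qquad\text{if }t\le\frac{c_0N}{kK^2}.
\end{equation}

\paragraph{Step 4: moments.}
Let $t\le N/K^2$ and $k\ge1$. If $c_0N/(kK^2)\ge1$, split the $t$ stages into
at most $3k/c_0$ blocks whose lengths are allowed in Eq.~\eqref{eq:block}.
Apply that bound conditionally in each block, restarting the deterministic
trajectory from the current empirical flow. By Lemma~\ref{lem:structure}, the
Hellinger error at the end is at most the sum of the errors of the blocks.
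Hence
\begin{equation}\label{eq:alltails}
 \Prob\Big(h(X_t,\bar x_t)>Ck^{3/2}/\sqrt N\Big)\le Ck\,e^{-k}.
\end{equation}
If $c_0N/(kK^2)<1$, then $k>c_0\sqrt N/(64dL)$ by Eq.~\eqref{eq:K}. In that
case Eq.~\eqref{eq:alltails} holds for large enough $C$, because $h\le\sqrt2$
on $\Delta$. Integrating this tail bound proves the proposition.

\section{Proof of Proposition~\ref{prop:noisy}}\label{app:noisy}

Write $H=h(X,m)$. For $i\in\setI$ and $\lambda\in[1,2]$, let $\epsilon_i=1$ if
$m_i\ge\lambda x_i$ and $\epsilon_i=-1$ otherwise. Set
\[
 z_i=\sqrt{\lambda x_i},\qquad\ell_i=|\sqrt{m_i}-z_i|,\qquad
 O_i=\big(\epsilon_i(X_i-\lambda x_i)\big)_-.
\]
Only $O_i$ is random. Since $z_i\,d\lambda=2\lambda\,dz_i\le4\,dz_i$, for every
$r\ge0$ we have
\begin{equation}\label{eq:levels}
 \int_1^2(z_i+r)\,\one\{\ell_i\le r\}\,d\lambda\le9r.
\end{equation}
This also holds when $x_i=0$. If $O_i>0$, then $z_i$ lies between $\sqrt{m_i}$
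and $\sqrt{X_i}$. In that case $\ell_i\le H$, $|\sqrt{X_i}-z_i|\le H$ and
$O_i\le H(2z_i+H)$. Thus
\begin{equation}\label{eq:over}
 \int_1^2O_i\,d\lambda\le18H^2.
\end{equation}
Because $\E(X_i-\lambda x_i)_+=(m_i-\lambda x_i)_++\E O_i$, this proves
Eq.~\eqref{eq:restart}.

\paragraph{Decomposition into fluxes.}
Connect $X$ to $\lambda x$ by the path $y(\tau)$, $\tau\ge0$, along which each
$\sqrt{y_k}$ moves at unit speed from $\sqrt{X_k}$ to $z_k$ and then stops. The
path avoids the origin. Define
\[
 J_{ij}=-\int_0^\infty p_{ij}(y(\tau))\,\dot y_i(\tau)\,d\tau.
\]
Then $\sum_jJ_{ij}=X_i-\lambda x_i$. By Lemma~\ref{lem:structure},
$\sum_iJ_{ij}=F_j(X)-\lambda F_j(x)$. Consequently,
\[
 \sum_j\big(\E F_j(X)-\lambda F_j(x)\big)_+\le\sum_{i,j}(\E J_{ij})_+
 =\sum_i(m_i-\lambda x_i)_++\sum_{i,j}(\epsilon_i\E J_{ij})_-.
\]
It therefore suffices to prove, for each pair $(i,j)$, that
\begin{equation}\label{eq:flux}
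 \int_1^2(\epsilon_i\E J_{ij})_-\,d\lambda\le CK^2\sigma^4.
\end{equation}

Put $\bar p=p_{ij}(m)$, $\Gamma=2\sqrt dK(H+\sigma)$ and
$\Gamma_0=4\sqrt dK\sigma$, so that $\E\Gamma^6\le\Gamma_0^6$. Since
$h(y(\tau),m)\le H+\sqrt d\,\tau$, Lemma~\ref{lem:hell} gives
\begin{equation}\label{eq:early}
 \Big|\sqrt{p_{ij}(y(\tau))}-\sqrt{\bar p}\Big|\le\Gamma
 \qquad\text{for }\tau\le H+\sigma.
\end{equation}

\paragraph{Case 1: $\sqrt{\bar p}\le24\Gamma_0$.}
We can have $\epsilon_iJ_{ij}<0$ only if $O_i>0$, and then coordinate $i$ stops
by time $H$. Hence $(\epsilon_iJ_{ij})_-\le O_i(\sqrt{\bar p}+\Gamma)^2$. By
Eq.~\eqref{eq:over} and H\"older's inequality, the left side of
Eq.~\eqref{eq:flux} is at most
\[
 18\,\E\big[H^2(24\Gamma_0+\Gamma)^2\big]\le C\sigma^2\Gamma_0^2
 \le CK^2\sigma^4.
\]

\paragraph{Case 2: $\sqrt{\bar p}>24\Gamma_0$.}
Let $\tilde z=\sqrt{m_i}-\epsilon_i\min\{\ell_i,\sigma\}$, which lies between
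$\sqrt{m_i}$ and $z_i$. There is a random variable $\tilde p\ge0$ such that
\begin{equation}\label{eq:trunc}
 \epsilon_iJ_{ij}\ge\epsilon_i(X_i-\tilde z^2)\,\tilde p,\qquad
 |\sqrt{\tilde p}-\sqrt{\bar p}|\le\Gamma.
\end{equation}
This follows from Eq.~\eqref{eq:early} in each of three situations.
\begin{itemize}
\item If $\epsilon_i(X_i-\tilde z^2)>0$, then $\sqrt{y_i}$ reaches $\tilde z$
by time $H+\sigma$. The rest of the integral $\epsilon_iJ_{ij}$ is nonnegative.
Take for $\tilde p$ the average of $p_{ij}$ up to the hitting time, weighted by
$|\dot y_i|$.
\item If $\epsilon_i(X_i-\tilde z^2)\le0$ and $\epsilon_iJ_{ij}\ge0$, take
$\tilde p=\bar p$.
\item If $\epsilon_iJ_{ij}<0$, then $\epsilon_iJ_{ij}=-O_i\tilde p$, where
$\tilde p$ is an average of $p_{ij}$ over times at most $H$. Moreover,
$O_i\le-\epsilon_i(X_i-\tilde z^2)$.
\end{itemize}

Take expectations in Eq.~\eqref{eq:trunc}. Since $\E X_i=m_i$,
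\[
 \epsilon_i\E J_{ij}\ge|m_i-\tilde z^2|\,\E\tilde p
 -\E\big[|X_i-m_i|\,|\tilde p-\bar p|\big].
\]
For the first term, $|m_i-\tilde z^2|\ge\sqrt{m_i}\min\{\ell_i,\sigma\}$ and
$\E\tilde p\ge(\sqrt{\bar p}-\Gamma_0)^2\ge\bar p/4$. For the second, use
$|X_i-m_i|\le H(\sqrt{X_i}+\sqrt{m_i})$ and
$\E(\sqrt{X_i}+\sqrt{m_i})^2\le4m_i$. The Cauchy--Schwarz and H\"older
inequalities bound it by
\[
 2\sqrt{m_i}\,\big\|H(2\sqrt{\bar p}\,\Gamma+\Gamma^2)\big\|_{L^2}
 \le2\sqrt{m_i}\,\sigma\big(2\sqrt{\bar p}\,\Gamma_0+\Gamma_0^2\big)
 \le6\sqrt{m_i\bar p}\,\sigma\Gamma_0.
\]
Let $r=24\sigma\Gamma_0/\sqrt{\bar p}$, which is less than $\sigma$ and does
not depend on $\lambda$. We have shown that
\[
 \epsilon_i\E J_{ij}\ge
 \frac{\bar p\sqrt{m_i}}4\big(\min\{\ell_i,\sigma\}-r\big).
\]
The right side is negative only if $\ell_i<r$, and then
$\sqrt{m_i}\le z_i+r$. By Eq.~\eqref{eq:levels}, the left side of
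Eq.~\eqref{eq:flux} is at most
$\frac94\bar p\,r^2=1296\,\sigma^2\Gamma_0^2\le CK^2\sigma^4$. This completes
the proof.

\section{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

If $N<K^2$, then $N\le C$ and the theorem is trivial. Otherwise, divide time
into blocks of length $\lfloor N/K^2\rfloor\ge N/(2K^2)$. Condition on the
history at the start $t_0$ of a block, and write $\E_0$ for the conditional
expectation. Within the block, let $\bar x_t$ be the deterministic trajectory
started from $X_{t_0}$, and let $m_t=\E_0X_t$.

The function $h(\cdot,\bar x_t)^2$ is convex, so
$h(m_t,\bar x_t)^2\le\E_0h(X_t,\bar x_t)^2$. Proposition~\ref{prop:fluct} with
$\xi=0$ and the triangle inequality then give
$\E_0h(X_t,m_t)^6\le CN^{-3}$. We may thus apply
Proposition~\ref{prop:noisy} with $\sigma=CN^{-1/2}$. Since
$m_{t+1}=\E_0F^t(X_t)$, Eq.~\eqref{eq:noisy} gives
\[
 D(m_{t+1},x_{t+1})\le D(m_t,x_t)+CK^2/N^2.
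\]
Sum from $t_0$, where $m_{t_0}=X_{t_0}$, and apply Eq.~\eqref{eq:restart} at
the last stage. We obtain
\begin{equation}\label{eq:perblock}
 \E_0D(X_t,x_t)\le D(X_{t_0},x_{t_0})+C/N,\qquad0\le t-t_0\le N/K^2.
\end{equation}

The initial pairs are independent with law $x_0$, so
\begin{equation}\label{eq:init}
 \E h(X_0,x_0)^2\le\sum_{i:\,x_0(i)>0}
 \frac{\operatorname{Var}X_0(i)}{x_0(i)}\le\frac dN.
\end{equation}
By Eq.~\eqref{eq:restart}, $\E D(X_0,x_0)\le C/N$. Stage $t$ is reached within
$1+2K^2t/N$ blocks. Eqs.~\eqref{eq:pinsker} and~\eqref{eq:perblock} therefore
yield
\[
 \E\|X_t-x_t\|_1^2\le C\Big(\frac1N+\frac{K^2t}{N^2}\Big).
\]
Both claims follow from Eq.~\eqref{eq:K}.

\section{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

Let agent 1 use any strategy while the others follow the equilibrium policy
$\pi$. In this appendix, $K$ is given by Eq.~\eqref{eq:K} with $N-1$ in place
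of $N$. The gain from deviating is at most $2L$, so both bounds are trivial
unless $T\le(N-1)/K^2$, which we assume.

Let $X_t^-$ be the empirical flow of the other agents, and let $\xi_t$ put mass
$1/(N-1)$ on $i_{1,t}$. Then $X_t^-+\xi_t$ is proportional to $X_t$, so
Proposition~\ref{prop:fluct} applies to these $N-1$ agents. Combine it with
Lemma~\ref{lem:structure}, Eq.~\eqref{eq:init} and
$h(X_t,X_t^-)^2\le2/N$. This gives
\begin{equation}\label{eq:dev}
 \E h(X_t,x_t)^2\le C/N,\qquad t\in\setT.
\end{equation}
In particular, replacing $R(i_{1,t},X_t)$ by $R(i_{1,t},x_t)$ changes the
average reward by at most $C/\sqrt N$. It remains to study
\[
 Y=\frac12+\frac1{2LT}\sum_{t\in\setT}\gamma^tR(i_{1,t},x_t)\in[0,1].
\]

Consider an auxiliary system in which agent 1 moves according to
$P(\cdot\mid i_{1,t},x_t)$ and everything else is unchanged. Write $\E'$ for
its expectation. There agent 1 controls the mean-field decision process, and
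the other agents affect neither its transitions nor its rewards. By dynamic
programming, $\E'Y$ is maximized by $\pi$. Hence it suffices to bound
$|\E Y-\E'Y|$ for every strategy.

For each history of states and actions through stage $t$, let $M_t\in[0,1]$ be
the expected value of $Y$ when the auxiliary system continues from that
history. Let $\calF_t$ be generated by this history, and put
\[
 \delta_t=M_{t+1}-M_t,\qquad
 A=\sum_t\E\big|\E[\delta_t\mid\calF_t]\big|,\qquad W=\sum_t\E\delta_t^2,
\]
with sums over $t\le T-2$. Then $|\E Y-\E'Y|\le A$. Under the auxiliary
one-step law, $\delta_t$ has mean zero. The two one-step laws differ only in
the kernel of agent 1. Therefore
$|\E[\delta_t\mid\calF_t]|\le dL\|X_t-x_t\|_1$, and Eq.~\eqref{eq:dev} gives
$A\le CT/\sqrt N$. This proves the first claim.

Now suppose Assumption~\ref{ass:smooth} holds, and let $h_t$ be the Hellinger
distance between the two one-step laws. By Lemma~\ref{lem:hell} and
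Eq.~\eqref{eq:dev}, $\Lambda:=\sum_t\E h_t^2\le CT/N$. The inequality
$|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ gives
\[
 \big|\E[\delta_t\mid\calF_t]\big|
 \le2h_t\sqrt{\E[\delta_t^2\mid\calF_t]}+h_t^2.
\]
Thus $A\le2\sqrt{\Lambda W}+\Lambda$. Summing the identity
$\delta_t^2=M_{t+1}^2-M_t^2-2M_t\delta_t$ gives $W\le1+2A$. Consequently,
\[
 A\le2\sqrt\Lambda+2\sqrt{2\Lambda A}+\Lambda
 \le2\sqrt\Lambda+A/2+5\Lambda.
\]
Since $T\le N$, we conclude that
$A\le4\sqrt\Lambda+10\Lambda\le C\sqrt{T/N}$.

\section{Proof of Corollary~\ref{cor:local}}\label{app:local}

Constants here may depend on $\varrho$, and we may assume that $N$ is large.
The map $F$ is a sum of homogeneous Lipschitz maps, one for each junction, and
each satisfies Eq.~\eqref{eq:jac} where $y_G\ne0$. Along a Lipschitz path,
$\dot y_G=0$ almost everywhere on $\{y_G=0\}$. Thus Eq.~\eqref{eq:jac} can
still be integrated along all paths used above, and the remaining assertions of
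Lemma~\ref{lem:structure} hold.

Call a flow $x$ \emph{admissible} at stage $t$ if
$h(x,x_t)\le\sqrt\varrho/2$. It then has mass at least $\varrho/4$ in every
nonconstant junction. Rescaling within each junction proves
Lemma~\ref{lem:hell} for admissible $x$ and all $y$, with $K$ multiplied by a
constant. The case $y_G=0$ is trivial, since then $h(x,y)\ge\sqrt\varrho/2$.
Likewise, $\|p_i(x)-p_i(y)\|_1\le C\|x-y\|_1$ for admissible $x$. It remains to
check that the proofs use these bounds only at admissible base points.

In Proposition~\ref{prop:fluct}, suppose the initial flow is within Hellinger
distance $\sqrt\varrho/8$ of the mean-field flow. In Step 4, it suffices to
treat those $k$ for which the sum of the allowed block errors is at most
$\sqrt\varrho/8$. For all other $k$, Eq.~\eqref{eq:alltails} is trivial after
enlarging $C$. Until some block exceeds its allowed error, every restarted
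trajectory then stays within $\sqrt\varrho/4$ of $x_t$, and is admissible. The
only other base point is $X$ in Eq.~\eqref{eq:xi}. It is admissible if
$\eta\le\sqrt\varrho/4$. Otherwise, the right side of Eq.~\eqref{eq:xi} is at
most $2/N\le C\eta^4$ in absolute value, which is all that is needed.

In Theorem~\ref{thm:flow}, choose $c_\varrho\in(0,1]$ so that
$D(y,x)\le c_\varrho$ implies $h(y,x)\le\sqrt\varrho/8$. This is possible by
Eq.~\eqref{eq:pinsker}. If a block starts with $D\le c_\varrho$, then each
$m_t$ is within $\sqrt\varrho/8+C/\sqrt N$ of $x_t$ and is admissible, so
Eq.~\eqref{eq:perblock} holds. Hence Eq.~\eqref{eq:perblock} holds in every
block with $\min\{D,c_\varrho\}$ in place of $D$. This suffices because
$D\le1$.

In Theorem~\ref{thm:nash}, the initial flow of the other agents is farther than
$\sqrt\varrho/8$ from $x_0$ with probability at most $C/N$, by
Eq.~\eqref{eq:init}. Thus Eq.~\eqref{eq:dev} still holds. The rest of that
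proof uses only the base points $x_t$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $c_1,c_2,c_3$ are positive absolute constants.

\paragraph{Part (i).}
Let $Y_t$ be the share of agents in state 1, and let
$e=\max_{t\in\setT}\E|Y_t-1/8|$. The flow error is at least $e$. The second and
fourth moments of the binomial distribution, with H\"older's inequality, give
$e\ge\E|Y_0-1/8|\ge c_1/\sqrt N$.

Given the states, $Nu$ is binomial with parameters $NY_t$ and $\alpha$. Hence
\[
 \E[Y_t-Y_{t+1}\mid Y_t]=\kappa\Big[\alpha^2\Big(Y_t^3-\frac{1-Y_t}{448}\Big)
 +B(Y_t)+\frac{\alpha(1-\alpha)Y_t^2}N\Big].
\]
The function $Y^3-(1-Y)/448$ vanishes at $1/8$ and is 4-Lipschitz on $[0,1]$.
Also, $B\ge0$ and $\alpha\le1/2$. If $e\le1/16$, then $\E Y_t^2\ge1/256$ for
all $t$. Summing over the $T-1$ transitions gives
\[
 e\ge\frac18-\E Y_{T-1}\ge\kappa(T-1)\Big(\frac\alpha{512N}-4\alpha^2e\Big)
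 =\kappa\Big(\frac{\sqrt{T-1}}{1024N}-e\Big).
\]
Thus $e\ge\min\{1/16,\ \kappa\sqrt{T-1}/(2048N)\}$. Together with the bound at
stage zero, this proves part (i).

\paragraph{Part (ii).}
Take $c$ small, so that $N\ge T/c$ is large and Eq.~\eqref{eq:dev} applies. If
all agents choose action 0, the two states play symmetric roles, and each
agent's average reward is $1/2$.

Let $Z_t$ be the empirical value of $z$ and let $s_t$ be the state of agent 1.
Let this agent choose action 1 exactly when $s_t=1$ and $Z_t>0$. Then
$u\le1/N$ always, and $u=0$ when $s_t=2$. Put $e_t=\Prob(s_t=2)-1/2$. The
formulas for the switching probabilities give
\begin{equation}\label{eq:gain}
 e_{t+1}\ge(1-2\kappa\alpha^2)e_t
 +\kappa\alpha\,\E\big[\one\{s_t=1\}(Z_t)_+\big]-5\kappa\,\E Z_t^2.
\end{equation}
By Eq.~\eqref{eq:dev}, $\E Z_t^2\le C/N$.

By the central limit theorem, the event $\{s_0=1,\ 2\le\sqrt NZ_0\le3\}$ has
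probability at least $c_2$. Condition on it, and stop the process when
$\sqrt NZ_t$ first leaves $[1,4]$. Before that time, since $T\le N$, every
switching probability is at most $87\kappa/T$, and
$|g|\le72\kappa/(T\sqrt N)$. The conditional mean of $Z_{t+1}-Z_t$ is $-2g$,
and each switch changes $Z_t$ by $2/N$. Over $T$ stages, the stopped process
$\sqrt NZ_t$ therefore has total absolute drift at most $144\kappa<1/2$, and
its martingale part has variance at most $348\kappa$.

By the martingale maximal inequality, the process leaves $[1,4]$ with
probability at most $4\cdot348\kappa<0.14$. Agent 1 switches before the process
is stopped with probability at most $87\kappa<0.01$. Hence, without the
conditioning,
\[
 \E\big[\one\{s_t=1\}(Z_t)_+\big]\ge\frac{c_2}{2\sqrt N},\qquad t\in\setT.
\]
For $T\le cN$ with $c$ small, Eq.~\eqref{eq:gain} becomes
$e_{t+1}\ge(1-2\kappa/T)e_t+c_3/\sqrt{TN}$. Since $e_0=0$, it follows that
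$e_t\ge c_3t/(2\sqrt{TN})$. The gain in average reward is
\[
 \frac1T\sum_{t\in\setT}e_t\ge\frac{c_3(T-1)}{4\sqrt{TN}}
 \ge\frac{c_3}8\sqrt{\frac TN},
\]
which proves part (ii).

\end{document}
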